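\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathcal E}
\newcommand{\Col}{\mathcal N}
\newcommand{\Cp}{\mathcal C}
\newcommand{\Dp}{\mathcal D}
\newcommand{\Hs}{\mathcal H}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{How Many Archetypes Does Wasserstein Archetypal Analysis Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wasserstein archetypal analysis fits a distribution on $\R^d$ by the uniform measure on a polytope with $k$ vertices. We study how fast the error can decay in $k$ when the data are uniform on a convex body, a case that governs the worst-case rate for general data.

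For smooth, positively curved bodies, the optimal $W_2$ error has order exactly $k^{-5/(2(d-1))}$, which is faster than the classical rate $k^{-2/(d-1)}$ of polytope approximation. For $d\le5$, every convex body can be approximated at this rate. This fails in high dimensions: we construct a body whose optimal error has order exactly $k^{-2/(d-3)}$. For $d\ge12$ it is polynomially harder to approximate than the ball, which cannot happen in the Hausdorff or symmetric difference metric. For $d\ge6$, we show that every convex body admits the rate $k^{-2/(d-2)}$, up to logarithms. We prove the corresponding results for all $W_p$, $1\le p<\infty$.
\end{abstract}
\maketitle

\section{Introduction}

\emph{Archetypal analysis}, due to Cutler and Breiman \cite{CB}, describes a probability measure $\mu$ on $\R^d$ through the $k$ vertices, or \emph{archetypes}, of a convex polytope. Craig, Osting, Wang, and Xu \cite{COWX} proposed choosing the polytope by solving
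\begin{equation}\label{WAA}\tag{WAA}
\inf_{\Omega\in S_k}W_p(\mu,U_\Omega),\qquad U_\Omega=1_\Omega/|\Omega|,
\end{equation}
with $p=2$. Here $W_p$ is the $p$-Wasserstein metric, and $S_k$ is the set of convex polytopes with nonempty interior and at most $k$ vertices. (Requiring exactly $k$ vertices gives the same infimum.) Their existence and consistency theorems concern a fixed $k$. Their experiments on the disk show polygons that approach the disk as $k$ grows, with archetypes lying outside the support of the data.

The present work asks how much accuracy $k$ archetypes can provide. As $k\to\infty$, the value of \eqref{WAA} decreases to the distance from $\mu$ to the set of uniform measures on convex bodies, studied by Cuesta-Albertos, Matr\'an, and Rodr\'iguez-Rodr\'iguez \cite{CMR}. We give lower and upper bounds for the speed of this convergence.

\subsection{Main results}
Fix $d\ge2$ and $1\le p<\infty$, and let $k\ge d+1$. A \emph{convex body} is a compact convex set with nonempty interior. For a convex body $K\subset\R^d$, define
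\[
\Err_k(K)=\inf_{\Omega\in S_k}W_p(U_K,U_\Omega),\qquad \Err_k^*=\sup_{\diam K\le1}\Err_k(K).
\]
Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $p$, unless stated otherwise.

In the Hausdorff and symmetric difference metrics, the corresponding problem is classical. Every convex body can be approximated at the rate $k^{-2/(d-1)}$ \cite{BI,Du}, and this is the exact order for smooth, positively curved bodies; see the survey \cite{PSW}. Our first result shows that the Wasserstein rate is faster.

\begin{theorem}[Exact rate for smooth bodies]\label{t:smooth}
If $K$ has $C^2$ boundary with positive Gauss curvature, then, with constants depending also on $K$,
\[
\Err_k(K)\asymp k^{-\frac{2+1/p}{d-1}}.
\]
\end{theorem}

The gain comes from cancellation. If the polytope crosses $\partial K$ so that its excess and deficit of volume balance locally, mass only has to travel a short distance. The gain is lost if the archetypes must lie in the convex hull of the data, as in classical archetypal analysis; see Remark \ref{r:inscribed}.

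On flat parts of a boundary, convexity prevents such local corrections. Our second result shows that in low dimensions this does not affect the rate.

\begin{theorem}[Rates for all convex bodies]\label{t:all}
We have
\[
\Err_k^*\asymp k^{-\frac{2+1/p}{d-1}}\quad\text{if }d<2p+2,\qquad\qquad
\Err_k^*\lesssim\Big(\frac{\log^3k}{k}\Big)^{\frac2{d-2}}\quad\text{if }d\ge2p+2 .
\]
\end{theorem}

The two exponents agree at $d=2p+2$. The proof places more vertices near long, thin caps of $K$, and then balances the volume near all vertices simultaneously by a fixed point argument. To count the vertices, we use the cap covering method of Ewald, Larman, and Rogers \cite{ELR} and B\'ar\'any and Larman \cite{BL}. We also use the idea of pairing regions of $K$ and its polar through their volume product, due to Arya, da Fonseca, and Mount \cite{AFM}. The resulting count is a quantitative relative of the theorem in \cite{ELR} that segments in $\partial K$ have few directions.

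One might expect the ball to have the worst rate in every dimension, as it does in the classical metrics. For volume approximation by inscribed polytopes, Macbeath \cite{Mac} proved that it is even the exact extremizer for each $k$. Exact extremality can fail for unrestricted polytopes \cite{GHK}, but the ball still has the worst exponent. Our third result shows that for \eqref{WAA} the exponent itself can be worse.

\begin{theorem}[A body harder than the ball]\label{t:hard}
For every $d\ge5$, there is an explicit convex body $K_*\subset\R^d$, the convex hull of three truncated paraboloids of dimension $d-2$, such that for every $1\le p<\infty$,
\[
\Err_k(K_*)\asymp k^{-\frac2{d-3}}.
\]
In particular, if $d>4p+3$, then $K_*$ cannot be approximated at the rate of Theorem \ref{t:smooth}.
\end{theorem}

Part of $\partial K_*$ is foliated by two dimensional faces that twist relative to each other. A polytope close to $K_*$ in $W_1$ must be nearly flat along these faces. The twist turns this into an overdetermined differential system, which forces the normals of the polytope to follow those of $K_*$. No useful cancellation remains.

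For $p=2$, the three theorems give the following bounds on the number of archetypes needed to reach accuracy $\tau$ for every body of unit diameter. Logarithmic factors are omitted in the last two entries of the last column.
\[
\begin{array}{c|c|c}
 &\text{necessary}&\text{sufficient}\\ \hline
2\le d\le5&\tau^{-2(d-1)/5}&\tau^{-2(d-1)/5}\\
6\le d\le11&\tau^{-2(d-1)/5}&\tau^{-(d-2)/2}\\
d\ge12&\tau^{-(d-3)/2}&\tau^{-(d-2)/2}
\end{array}
\]
The Hausdorff metric requires $\tau^{-(d-1)/2}$ vertices. Thus cancellation saves a fifth of the $d-1$ boundary dimensions for a smooth body, but only between one and two of them for the worst body in high dimensions. The worst-case exponent is determined for $d\le6$. For $d\ge7$ a gap remains.

The same bounds apply to general data.

\begin{corollary}[General data]\label{c:data}
With $K$ ranging over convex bodies and $\mu$ over probability measures with $\int|x|^p\,d\mu\le1$,
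\[
\sup_\mu\Big[\inf_{\Omega\in S_k}W_p(\mu,U_\Omega)-\inf_KW_p(\mu,U_K)\Big]\asymp\Err_k^*.
\]
\end{corollary}

Section \ref{s:prelim} compares $W_p$ with geometric quantities. Section \ref{s:upper} proves Theorems \ref{t:smooth} and \ref{t:all} and the corollary, and Section \ref{s:hard} proves Theorem \ref{t:hard}. Open questions are collected in Section \ref{s:disc}.

\section{Preliminaries}\label{s:prelim}

Let $B$ be the closed unit ball and $B(x,r)=x+rB$. We call $K$ \emph{normalized} if $B\subseteq K\subseteq dB$. By John's theorem, every convex body is the image of a normalized one under an invertible affine map whose Lipschitz constant is at most the diameter of the body. It therefore suffices to prove Theorems \ref{t:smooth} and \ref{t:all} for normalized bodies. For these, the gauge $\|\cdot\|_K$ is $1$-Lipschitz, and we write
\[
\Col_h=\{y:\ |\|y\|_K-1|\le h\}.
\]
A \emph{dyadic height} is a number $2^{-j}$ with $j\ge3$ an integer.

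We use three elementary facts. First, let $f$ be convex and $\Lambda$-Lipschitz on $(R+r)B$, and let $e$ be a unit vector. Integration along lines parallel to $e$ gives
\begin{equation}\label{e:second}
\int_{RB}\delta^2_{re}f\le C_R\Lambda r^2,\qquad\text{where }\ \delta^2_{re}f(y)=f(y+re)+f(y-re)-2f(y)\ge0 .
\end{equation}
Second, if $a\ge0$ is affine on a convex body $Q$ with barycenter $b$, the Minkowski--Radon inequality states that
\begin{equation}\label{e:bary}
\max_Qa\le(d+1)\,a(b).
\end{equation}
Third, considering $x_0+\frac14(Q-x_0)$ for a point $x_0\in Q$ of largest norm shows that
\begin{equation}\label{e:radius}
\max_Q|x|\lesssim\int|x|\,dU_Q .
\end{equation}

We also recall two results on polytope approximation.

\begin{theorem}[{\cite{BI,Lu}; see also \cite[(3.1) and Theorem 5.1]{PSW}}]\label{t:known}
Let $K\subset\R^n$ be a convex body, $n\ge2$.
\begin{enumerate}
\item[(i)] There are polytopes with at most $k$ vertices at Hausdorff distance $O(k^{-2/(n-1)})$ from $K$.
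\item[(ii)] If $K$ has $C^2$ boundary with positive Gauss curvature, then $k^{2/(n-1)}\inf_{\Omega\in S_k}|K\triangle\Omega|$ converges to a positive limit.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{l:compact}
If $\Omega_j$ and $K$ are convex bodies and $W_1(U_{\Omega_j},U_K)\to0$, then $\Omega_j\to K$ in the Hausdorff metric.
\end{lemma}
\begin{proof}
By \eqref{e:radius}, the $\Omega_j$ are uniformly bounded. Any subsequential Hausdorff limit $\Omega$ contains the support of $U_K$, so it is a convex body. Then $U_{\Omega_j}\to U_\Omega$ along the subsequence, and $\Omega=K$.
\end{proof}

The next lemma converts local balance of volume into a transport bound. Its last step is the standard comparison of $W_p$ with a negative Sobolev norm; see Peyre \cite{Pe} for $p=2$.

\begin{lemma}\label{l:transport}
Let $K$ be normalized and let $\Omega\supseteq\frac12B$ be a convex body. Let $\Hs$ be a finite set of dyadic heights, with given numbers $L_h\ge h$ for $h\in\Hs$. Suppose that there is a finite decomposition
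\begin{equation}\label{e:decomp}
1_\Omega-1_K=\sum_if_i,\qquad\sum_i|f_i|=1_{K\triangle\Omega},\qquad\int f_i=0,
\end{equation}
where $f_i$ vanishes outside $\Col_{2h_i}\cap B(v_i,L_{h_i})$ for some $h_i\in\Hs$ and $v_i\in\partial K$. Then
\[
W_p^p(U_K,U_\Omega)\lesssim\sum_{h\in\Hs}h^pL_h .
\]
\end{lemma}
\begin{proof}
Fix $h\in\Hs$ and an index $i$ with $h_i=h$. Put $\kappa=\min\{1,4L_h\}$ and $B_i=(1-\kappa)v_i+\frac\kappa4B$. If $f_i(y)\ne0$, then $B_i\subseteq(1-\kappa)y+\frac\kappa2B$. Hence each point of $\Gamma_i(y)=\conv(\{y\}\cup B_i)$ has the form $z=(1-t)y+tb$, with $0\le t\le\kappa$ and $|b|\le\frac12$. Such a point lies in $K\cup\Omega$ and satisfies $|z-y|\le2dt$ and $\|z\|_K\le\|y\|_K-t/4$. Writing $\varrho(z)=|\|z\|_K-1|$, we obtain
\begin{equation}\label{e:cone}
\varrho(z)-2h\le|z-y|\le8d(\varrho(z)+2h),\qquad\varrho(z)\le10dL_h .
\end{equation}

Let $\phi\in C^1(\R^d)$, and let $\phi_i$ be its mean over $B_i$. Integration along the segments from $y$ to $B_i$ gives the usual potential estimate
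\[
|\phi(y)-\phi_i|\lesssim\int_{\Gamma_i(y)}|\nabla\phi(z)|\,|z-y|^{1-d}\,dz .
\]
For fixed $z$, the integral of $|z-y|^{1-d}$ over those $y\in\Col_{2h}$ that satisfy \eqref{e:cone} is $O(h)$. If $\varrho(z)\le4h$, this holds because $|z-y|\lesssim h$. Otherwise $|z-y|\asymp\varrho(z)$, and we use $|\Col_{2h}\cap B(z,r)|\lesssim hr^{d-1}$. That bound follows from the coarea formula, since a convex surface has area $O(r^{d-1})$ inside a ball of radius $r$.

Since $\int f_i\phi=\int f_i(\phi-\phi_i)$ and $\sum_i|f_i|\le1$, we conclude that
\[
\Big|\int(1_\Omega-1_K)\phi\Big|\lesssim\int G|\nabla\phi|,\qquad G=1_{K\cup\Omega}\sum_{h\in\Hs}h\,1_{\{\varrho\le10dL_h\}} .
\]
At each point, the sum defining $G$ is at most twice its largest term. Also $\Omega\subseteq\frac54K$. Thus $\int G^p\lesssim\sum_hh^pL_h$.

Note that $|\Omega|=|K|$. For $p=1$, Kantorovich--Rubinstein duality finishes the proof. For $p>1$, the Hahn--Banach theorem gives a vector field $J$, vanishing outside $K\cup\Omega$, with $-\operatorname{div}J=1_\Omega-1_K$ and $\|J\|_{L^p}\lesssim\|G\|_{L^p}$. The curve $\nu_t=(1-t)U_K+tU_\Omega$ solves the continuity equation with velocity $J/((1-t)1_K+t1_\Omega)$. Its $W_p$ length is at most the time integral of the $L^p(\nu_t)$ norm of this velocity \cite[Theorem 8.3.1]{AGS}. Therefore
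\[
W_p(U_K,U_\Omega)\lesssim\|J\|_{L^p}\int_0^1\min\{t,1-t\}^{1/p-1}\,dt\lesssim\|G\|_{L^p}.\qedhere
\]
\end{proof}

Conversely, convexity limits how much cancellation is possible.

\begin{lemma}\label{l:reverse}
If $K$ and $\Omega$ are convex bodies that contain $\frac12B$ and are contained in $2dB$, then
\[
\big||K|-|\Omega|\big|\lesssim W_p(U_K,U_\Omega)\qquad\text{and}\qquad|K\triangle\Omega|^{1+\frac1{2p}}\lesssim W_p(U_K,U_\Omega).
\]
\end{lemma}
\begin{proof}
Write $\tau=W_p(U_K,U_\Omega)$ and $V=|K\triangle\Omega|$. The first inequality follows by testing $U_K-U_\Omega$ against a fixed bump function supported in $\frac12B$.

Let $g$ be the gauge of either body, restricted to the unit sphere, and let $\Delta_S$ be the spherical Laplacian. Then $g\asymp1$ and $|\nabla g|\lesssim1$, and convexity gives $\Delta_Sg+(d-1)g\ge0$. By the chain rule, $\Delta_S(g^{-d})\le C$. This measure has total mass zero, so its total variation is $O(1)$. Hence the function $F=\frac1d(\|\cdot\|_K^{-d}-\|\cdot\|_\Omega^{-d})$ on the sphere satisfies
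\[
\|F\|_{L^1}=V,\qquad\|F-e^{r^2\Delta_S}F\|_{L^1}\lesssim r^2 .
\]

For $0<r\le\frac14$, put $\psi=e^{r^2\Delta_S}(\operatorname{sign}F)$, so that $|\psi|\le1$ and $|\nabla\psi|\lesssim1/r$. Define
\[
\phi(x)=\psi(x/|x|)\,\big(1-\dist(x,K\triangle\Omega)/r\big)_+ .
\]
In polar coordinates, $\int(1_K-1_\Omega)\phi=\int F\psi\ge V-Cr^2$. The function $\phi$ is $O(1/r)$-Lipschitz and vanishes outside a set $Z$ of volume at most $V+Cr$. For an optimal coupling $(X,Y)$ of $U_K$ and $U_\Omega$, H\"older's inequality gives
\[
\mathbb E|\phi(X)-\phi(Y)|\lesssim r^{-1}\,\mathbb E\big[|X-Y|1_{\{X\in Z\text{ or }Y\in Z\}}\big]\lesssim\tau r^{-1}(V+r)^{1-1/p}.
\]
Using the first inequality to account for the normalizations, we get
\[
V\lesssim r^2+\tau r^{-1}(V+r)^{1-1/p}+\tau .
\]
Taking $r=c\sqrt V$ with $c$ small yields $V\lesssim\tau V^{-1/(2p)}$.
\end{proof}

\section{Approximation by balanced polytopes}\label{s:upper}

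In this section $K$ is normalized, so its polar body satisfies $\frac1dB\subseteq K^\circ\subseteq B$. For $\eta\in\partial K^\circ$ and $v\in\partial K$, define the \emph{caps of height $h$}
\[
\Cp(\eta,h)=\{x\in K:1-\eta\cdot x\le h\},\qquad\Dp(v,h)=\{\theta\in K^\circ:1-\theta\cdot v\le h\}.
\]
We measure flatness at $v$ by
\[
\ell_h(v)=\max\{|y-v|:\ v,y\in\Cp(\eta,h)\text{ for some }\eta\in\partial K^\circ\}.
\]
We first show that any covering of $\partial K^\circ$ by caps produces a locally balanced polytope.

\begin{proposition}\label{p:balance}
Let $v_1,\dots,v_N\in\partial K$ and $0<h_1,\dots,h_N\le\frac18$ satisfy $\partial K^\circ\subseteq\bigcup_i\Dp(v_i,h_i)$. Then there is $\Omega\in S_N$ containing $\frac12B$, with a decomposition \eqref{e:decomp} in which $f_i$ vanishes outside
\[
Z_i=\Col_{2h_i}\cap B\big(v_i,\ell_{h_i}(v_i)+2dh_i\big).
\]
\end{proposition}
\begin{proof}
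For $s\in[0,1]^N$, let $\Omega_s=\conv\{v_i/(1-s_ih_i):1\le i\le N\}$. Its support function is at least $\frac78$ on $\partial K^\circ$, so $\Omega_s\supseteq\frac78K$.

Suppose $y\in\Omega_s\setminus K$. Choose $\eta\in\partial K^\circ$ with $\eta\cdot y=\|y\|_K$. For some $i$,
\[
\frac{\eta\cdot v_i}{1-s_ih_i}\ge\|y\|_K>1 .
\]
Then $s_i>0$ and $\|y\|_K\le1+2h_i$, and both $v_i$ and $y/\|y\|_K$ lie in $\Cp(\eta,h_i)$. Hence $y\in Z_i$.

Suppose instead that $y\in K\setminus\Omega_s$. Choose $\eta\in\partial K^\circ$ with $\eta\cdot y>\max_{x\in\Omega_s}\eta\cdot x$, and then $i$ with $\eta\in\Dp(v_i,h_i)$. We have
\[
1\ge\eta\cdot y>\frac{\eta\cdot v_i}{1-s_ih_i}\ge\frac{1-h_i}{1-s_ih_i}.
\]
Then $s_i<1$ and $v_i,y\in\Cp(\eta,h_i)$. Again $y\in Z_i$.

It follows that each denominator in
\[
f_i^s=1_{\Omega_s\setminus K}\frac{s_i1_{Z_i}}{\sum_js_j1_{Z_j}}-1_{K\setminus\Omega_s}\frac{(1-s_i)1_{Z_i}}{\sum_j(1-s_j)1_{Z_j}}
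\]
is positive on the set where it is used. These functions satisfy the first two identities in \eqref{e:decomp}. If $s'\to s$, then $f_i^{s'}\to f_i^s$ pointwise off $\partial\Omega_s$, so $s\mapsto\int f_i^s$ is continuous. It is nonpositive when $s_i=0$ and nonnegative when $s_i=1$. By the Poincar\'e--Miranda theorem, all $N$ integrals vanish at some $s$.
\end{proof}

It remains to find an economical covering. We use the following form of the cap covering lemma \cite{ELR,BL}, whose short proof we include.

\begin{lemma}\label{l:caps}
Let $Q$ be $K$ or $K^\circ$, and consider any family of caps of $Q$ of height $h>0$. There are finitely many caps $Q_i$ in the family, and disjoint sets $M_i\subseteq Q_i$ with $|M_i|\gtrsim|Q_i|$, such that for each cap in the family, the parallel cap of height $h/(2d+2)$ lies in some $Q_i$. In particular, $\sum_i|Q_i|\lesssim h$.
\end{lemma}
\begin{proof}
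Each cap has the form $Q_a(h)=\{x\in Q:a(x)\le h\}$, where $a$ is affine, $\min_Qa=0$, and $\max_Qa\le d+1$. A homothety centered at a zero of $a$ in $Q$ gives
\begin{equation}\label{e:doubling}
|Q_a(\lambda h)|\le\lambda^d|Q_a(h)|,\qquad\lambda\ge1.
\end{equation}
Put $h'=h/(2d+2)$, let $b_a$ be the barycenter of $Q_a(h')$, and let $M_a=\frac12(b_a+Q_a(h'))$. By \eqref{e:doubling}, $|M_a|\gtrsim|Q_a(h)|$, and these volumes are bounded below uniformly in $a$. So there is a finite maximal disjoint family $(M_{a_i})$.

Each $M_a$ meets some $M_{a_i}$, which implies $a_i(b_a)\le2h'$. By \eqref{e:bary}, $a_i\le h$ on $Q_a(h')$. The last assertion holds because the gauge of $Q$ is at least $1-h$ on every cap.
\end{proof}

The next proposition is the main estimate of this section. Points that lie in long caps can be covered with fewer vertices.

\begin{proposition}\label{p:count}
Let $0<h\le\frac18$ and $V\subseteq\partial K$. There are $v_1,\dots,v_N\in V$ with
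\[
\bigcup_{v\in V}\Dp(v,0)\subseteq\bigcup_{i=1}^N\Dp(v_i,h),\qquad N\lesssim h^{-(d-1)/2}.
\]
If, moreover, $\ell_{2h}(v)\ge L\ge\sqrt h$ for all $v\in V$, then
\[
N\lesssim L^{-1}h^{-(d-2)/2}\log(2L^2/h).
\]
\end{proposition}
\begin{proof}
Apply Lemma \ref{l:caps} to the caps $\Dp(v,h)$, $v\in V$. This gives points $v_i$ with the covering property, and disjoint sets $M_i$. Put $D_i=\Dp(v_i,2h)$, so that $M_i\subseteq D_i$ and $|M_i|\gtrsim|D_i|$.

\smallskip\noindent\emph{Step 1: Pairing with polar regions.} Define
\[
X_i=v_i+\tfrac h2(D_i-D_i)^\circ .
\]
By John's theorem, $|X_i||D_i|\gtrsim h^d$. We show that the $X_i$ have bounded overlap.

Let $a_i(\eta)=1-\eta\cdot v_i$, and choose $\eta^0\in K^\circ$ with $a_i(\eta^0)=0$. For $x\in X_i$ and $\eta\in K^\circ$, contracting $\eta$ toward $\eta^0$ until it lies in $D_i$ gives
\[
|(x-v_i)\cdot(\eta^0-\eta)|\le\tfrac14\max\{2h,a_i(\eta)\}.
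\]
Thus $\frac34a_i(\eta)-\frac h2\le x\cdot(\eta^0-\eta)\le\frac54a_i(\eta)+\frac h2$. Since $\|x\|_K=\max_{\eta\in K^\circ}\eta\cdot x$, we get $0\le\|x\|_K-\eta^0\cdot x\le\frac h2$, and so
\[
\tfrac34a_i(\eta)-\tfrac h2\le\|x\|_K-\eta\cdot x\le\tfrac54a_i(\eta)+h .
\]
Taking $\eta=0$ shows that $\frac12\le\|x\|_K\le\frac32$. With $\hat x=x/\|x\|_K$, it follows that $\frac12a_i(\eta)-h\le1-\eta\cdot\hat x\le3a_i(\eta)+2h$. Therefore
\begin{equation}\label{e:compare}
D_i\subseteq\Dp(\hat x,8h)\subseteq\Dp(v_i,18h)\qquad\text{for }x\in X_i .
\end{equation}
By \eqref{e:doubling}, whenever $x\in X_i$, the set $M_i$ occupies a fixed fraction of $\Dp(\hat x,8h)$. As the $M_i$ are disjoint, $x$ belongs to $O(1)$ of the sets $X_i$.

For any index set $I$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{e:CS}
(\#I)^2h^d\lesssim\sum_{i\in I}|M_i|\sum_{i\in I}|X_i|\lesssim\Big|\bigcup_{i\in I}D_i\Big|\,\Big|\bigcup_{i\in I}X_i\Big| .
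\end{equation}
The two factors on the right are $O(h)$ and $O(1)$. This proves $N\lesssim h^{-(d-1)/2}$.

For the second bound, choose $\eta_i\in\partial K^\circ$ and $y_i$ with $v_i,y_i\in\Cp(\eta_i,2h)$ and $|y_i-v_i|\ge L$. Note that $\eta_i\in D_i$. Let $\lambda_i$ be the least element of $\{2,4,8,\dots\}$ such that $1-\eta\cdot y_i\le\lambda_ih$ for all $\eta\in D_i$. We estimate both factors in \eqref{e:CS} for $I_\lambda=\{i:\lambda_i=\lambda\}$.

\smallskip\noindent\emph{Step 2: The union of the $D_i$.} Let $\sigma$ be the support function of $K$. If $i\in I_\lambda$ and $\theta\in[0,1]\cdot D_i$, then both $\theta\cdot v_i$ and $\theta\cdot y_i$ are at least $\sigma(\theta)-\lambda h$. Some coordinate vector $e$ satisfies $|e\cdot(y_i-v_i)|\ge L/d$. With $r=3d\lambda h/L$, we get
\[
\delta^2_{re}\sigma(\theta)\ge rL/d-2\lambda h=\lambda h .
\]
By \eqref{e:second} and Markov's inequality, the set of all such $\theta$ has volume $O(\lambda h/L^2)$. The $D_i$ lie in the shell $\{1-2h\le\sigma\le1\}$, so polar coordinates give
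\begin{equation}\label{e:dual}
\Big|\bigcup_{i\in I_\lambda}D_i\Big|\lesssim h\min\{1,\lambda h/L^2\}.
\end{equation}

\smallskip\noindent\emph{Step 3: The union of the $X_i$.} We claim that
\begin{equation}\label{e:primal}
\Big|\bigcup_{i\in I_\lambda}X_i\Big|\lesssim1/\lambda .
\end{equation}
We may assume that $\beta=19(d+1)/\lambda<1$. By Lemma \ref{l:caps}, there are caps $Q_j$ of $K$, with barycenters $b_j$ and $\sum_j|Q_j|\lesssim h$, such that every cap of $K$ of height $9h$ lies in some $Q_j$.

Let $i\in I_\lambda$ and $x\in X_i$, and let $z$ lie on the segment $[(1-h)\hat x,\hat x]$. By \eqref{e:compare}, $1-\eta\cdot z\le9h$ for all $\eta\in D_i$. In particular, $z,y_i\in\Cp(\eta_i,9h)\subseteq Q_j$ for some $j$. By the minimality of $\lambda_i$, some $\eta\in D_i$ has $1-\eta\cdot y_i>\lambda h/2$. The affine function $a(y)=1-\eta\cdot y$ is nonnegative on $Q_j$, so \eqref{e:bary} gives
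\[
a(z)\le9h<\tfrac{18}{\lambda}\,a(y_i)<\beta a(b_j).
\]
Hence $z\in Q_j\setminus((1-\beta)Q_j+\beta b_j)$. These sets have total volume at most $d\beta\sum_j|Q_j|\lesssim h/\lambda$. Since they contain each segment $[(1-h)\hat x,\hat x]$, the directions $x/|x|$ form a set of spherical measure $O(1/\lambda)$. This proves \eqref{e:primal}.

Combining \eqref{e:CS}, \eqref{e:dual}, and \eqref{e:primal}, we obtain
\[
\#I_\lambda\lesssim L^{-1}h^{-(d-2)/2}\min\{1,L/\sqrt{\lambda h}\}.
\]
Summing over $\lambda\in\{2,4,8,\dots\}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
Here constants may depend on $K$. Positive curvature gives $\ell_h(v)\lesssim\sqrt h$ for all $v\in\partial K$. For a dyadic height $h$, apply Proposition \ref{p:count} with $V=\partial K$, then Proposition \ref{p:balance} and Lemma \ref{l:transport}. We obtain a polytope $\Omega$ with $O(h^{-(d-1)/2})$ vertices and $W_p^p(U_K,U_\Omega)\lesssim h^{p+1/2}$. Taking $h\asymp k^{-2/(d-1)}$ proves the upper bound.

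For large $k$, Lemma \ref{l:compact} shows that every nearly optimal $\Omega\in S_k$ satisfies $\frac12B\subseteq\Omega\subseteq2dB$. Lemma \ref{l:reverse} and Theorem \ref{t:known}(ii) then give $\Err_k(K)\gtrsim k^{-\frac2{d-1}(1+\frac1{2p})}$.
\end{proof}

\begin{remark}[Archetypes inside the data]\label{r:inscribed}
If $\Omega\subseteq K$, then $|K\triangle\Omega|=|K|-|\Omega|$. For $K$ as in Theorem \ref{t:smooth}, the first inequality of Lemma \ref{l:reverse} therefore shows that the error of such polytopes is at least of order $k^{-2/(d-1)}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:all}]
The lower bound follows from Theorem \ref{t:smooth}. For the upper bounds, let $\gamma$ be the average of $p$ and $(d-2)/2$. Fix a dyadic height $h_0$, and put
\[
L_h=h_0^{1/2}(h_0/h)^\gamma .
\]
Let $h_*$ be the largest dyadic height with $L_{h_*}\ge2d$, and let $\Hs$ consist of the dyadic heights in $[h_*,h_0]$. Then $L_{h_*}\asymp1$ and $h_*\asymp h_0^{1+1/(2\gamma)}$.

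Assign to each $v\in\partial K$ the largest $h\in\Hs$ with $\ell_h(v)\le L_h$. This exists because $\diam K\le2d$. Let $V_h$ be the set of points assigned to $h$. If $h<h_0$, then $\ell_{2h}(v)>L_{2h}\ge\sqrt h$ on $V_h$.

Apply Proposition \ref{p:count} to each $V_h$, using the first bound for $h=h_0$ and the second otherwise. Every $\eta\in\partial K^\circ$ lies in some $\Dp(v,0)$, so the resulting caps cover $\partial K^\circ$. Since $L_h+2dh\lesssim L_h$, Proposition \ref{p:balance} and Lemma \ref{l:transport} give $\Omega\in S_N$ such that $\tau=W_p(U_K,U_\Omega)$ and $N$ satisfy
\[
\tau^p\lesssim\sum_{h\in\Hs}h^pL_h,\qquad N\lesssim\sum_{h\in\Hs}L_h^{-1}h^{-(d-2)/2}\log(2h_0/h).
\]
There are three cases.
\begin{itemize}
\item If $d<2p+2$, then $(d-2)/2<\gamma<p$, and both sums are dominated by $h=h_0$. Thus $\tau\lesssim h_0^{1+1/(2p)}$ and $N\lesssim h_0^{-(d-1)/2}$.
\item If $d>2p+2$, then $p<\gamma<(d-2)/2$, and both sums are dominated by $h=h_*$. Thus $\tau\lesssim h_*$ and $N\lesssim h_*^{-(d-2)/2}\log(1/h_*)$.
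\item If $d=2p+2$, then $h^pL_h\asymp h_*^p$ for all $h\in\Hs$. Thus $\tau^p\lesssim h_*^p\log(1/h_*)$ and $N\lesssim h_*^{-p}\log^2(1/h_*)$.
\end{itemize}
For large $k$, choosing the smallest $h_0$ for which the bound on $N$ is at most $k$ gives the stated rates. For bounded $k$, use any simplex contained in $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:data}]
The lower bound follows by taking $\mu=U_K$ with $0\in K$ and $\diam K\le1$. For the upper bound, comparison with a small ball at the origin shows that the infimum over $K$ may be restricted to bodies with $W_p(\mu,U_K)\le2$. These satisfy $\int|x|\,dU_K\le3$, so $\diam K\lesssim1$ by \eqref{e:radius}. The triangle inequality finishes the proof.
\end{proof}

\section{A body harder than the ball}\label{s:hard}

Let $m=d-3\ge2$, and write points of $\R^d$ as $(t,x,z)\in\R^2\times\R^m\times\R$. With $\mathbf 1=(1,\dots,1)^T\in\R^m$, set
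\[
A_1=\frac{\operatorname{diag}(1,2,\dots,m)}{100m},\qquad A_2=\frac{\mathbf 1\mathbf 1^T}{100m},\qquad A(t)=I+t_1A_1+t_2A_2 .
\]
For $|t|\le11$, we have $\|A(t)-I\|\le\frac16$, and
\[
u(t,x)=\tfrac12\,x\cdot A(t)^{-1}x=\sup_{y\in\R^m}\big(x\cdot y-\tfrac12\,y\cdot A(t)y\big)
\]
is jointly convex. Let $t^1,t^2,t^3$ be the vertices of an equilateral triangle inscribed in the circle $|t|=10$. Define
\[
K_*=\conv(K_1\cup K_2\cup K_3),\qquad K_j=\{(t^j,x,z):u(t^j,x)\le z\le100\}.
\]
By convexity, $K_*\subseteq\{u\le z\le100\}$. For fixed $y$, both $A(t)y$ and
\begin{equation}\label{e:affine}
u(t,A(t)y)=\tfrac12\,y\cdot A(t)y
\end{equation}
are affine in $t$, and the latter is less than $60$ when $|t|\le10$ and $|y|\le10$. Taking convex combinations, we see that $K_*$ coincides with $\{u\le z\le100\}$ over the open set $\{(t,A(t)y):|t|<5,\ |y|<10\}$.

\begin{proof}[Proof of Theorem \ref{t:hard}]
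We begin with the upper bound. Apply Theorem \ref{t:known}(i), with $n=d-2$, to each $K_j$, and take the convex hull of the three polytopes. For large $k$, this gives an element of $S_k$ at Hausdorff distance $O(k^{-2/m})$ from $K_*$. Normalize $K_*$ by a fixed affine map, and dilate the polytope to have the same volume as $K_*$. The resulting $\Omega$ satisfies $K_*\triangle\Omega\subseteq\Col_{2h}$ for a dyadic height $h\asymp k^{-2/m}$. Lemma \ref{l:transport}, with a single function $f_1$ and $L_h=3d$, gives $W_p(U_{K_*},U_\Omega)\lesssim h$.

For the lower bound, we return to the original coordinates. Since $W_p\ge W_1$, it suffices to prove that, for all small $\tau>0$,
\[
\Omega\in S_k,\quad W_1(U_{K_*},U_\Omega)\le\tau\qquad\Longrightarrow\qquad k\gtrsim\tau^{-m/2}.
\]
Put $r=\sqrt\tau$. Below, $o(1)$ denotes a quantity that tends to zero with $\tau$, uniformly in $\Omega$ and $k$. Let
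\[
w(t,x)=\inf\{z:(t,x,z)\in\Omega\}\in\R\cup\{+\infty\},\qquad w_t(y)=w(t,A(t)y).
\]
The function $w$ is convex, so $w_t(y)$ is convex in $t$ and in $y$ separately. By Lemma \ref{l:compact}, $\Omega\subseteq\{|t|\le11\}$. Moreover, over $\{(t,A(t)y):|t|\le4,\ |y|\le9\}$ we have $w=u+o(1)\le70$, and $\Omega$ contains all points with $w\le z\le90$. In particular, the functions $w_t$, $|t|\le1$, are uniformly Lipschitz on $\{|y|\le8\}$.

For $|y|\le8$, choose measurably one of the finitely many affine pieces $\pi_y$ of $w$ that supports $w$ at $(0,y)$. Define
\[
q(y)=\nabla_x\pi_y,\qquad\epsilon(y)=\max_{|t|\le1}\,(w-\pi_y)(t,A(t)y).
\]
Then $q(y)$ is a subgradient of $w_0$ at $y$, and $q=\nabla w_0$ almost everywhere.

\smallskip\noindent\emph{Step 1: $\Omega$ is nearly flat along the faces of $K_*$.} We claim that
\begin{equation}\label{e:flat}
\int_{|y|\le8}\epsilon(y)\,dy\lesssim r^2 .
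\end{equation}
Fix smooth nonnegative cutoffs $\chi(t)$, $\beta(y)$, and $\zeta(z)$ that equal $1$ on $\{|t|\le3\}$, $\{|y|\le8\}$, and $\{z\le70\}$, and are supported in $\{|t|<4\}$, $\{|y|<9\}$, and $\{z<90\}$, respectively. The formula
\[
\phi(t,A(t)y,z)=\frac{\Delta\chi(t)\,\beta(y)\,\zeta(z)}{\det A(t)},
\]
extended by zero, defines a fixed Lipschitz function on $\R^d$. Integrating in $z$ and using $\int\Delta\chi=0$, we find
\[
\int_\Omega\phi=-\iint\Delta\chi(t)\,\beta(y)\,w_t(y)\,dt\,dy .
\]
The same computation and \eqref{e:affine} give $\int_{K_*}\phi=0$. Hence $|\int_\Omega\phi|\lesssim\tau$.

For fixed $|y|\le8$, the function $g(t)=(w-\pi_y)(t,A(t)y)$ is convex and nonnegative, with $g(0)=0$. Its mean $\bar g(s)$ over the circle $|t|=s$ is convex in $s$ and vanishes at $0$. Poisson's inequality for subharmonic functions and the divergence theorem give
\[
\epsilon(y)\le3\bar g(2)\le6\bar g'(2^+)\lesssim(\Delta g)(\{|t|\le3\})\le\int\Delta\chi(t)\,w_t(y)\,dt .
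\]
The last integral is nonnegative for all $|y|\le9$. Integrating it against $\beta$ proves \eqref{e:flat}.

\smallskip\noindent\emph{Step 2: An overdetermined system.} For $|t|\le1$, $|y|\le7$, and any $y'$,
\[
w_t(y')\ge\pi_y(t,A(t)y')\ge w_t(y)-\epsilon(y)+A(t)q(y)\cdot(y'-y).
\]
Take $y'=y\pm re$ for a coordinate vector $e$. Since $\partial_ew_t(y)$ lies between the two difference quotients of $w_t$, we get, for almost every $y$,
\[
\big|e\cdot\big(\nabla w_t(y)-A(t)q(y)\big)\big|\le r^{-1}\big(\delta^2_{re}w_t(y)+2\epsilon(y)\big).
\]
By \eqref{e:second} and \eqref{e:flat},
\begin{equation}\label{e:system}
\|\nabla w_t-A(t)\nabla w_0\|_{L^1(|y|<7)}\lesssim r,\qquad|t|\le1 .
\end{equation}

Say that a distribution on $\{|y|<7\}$ is $\mathcal O_n$ if it has the form $\sum_{|\alpha|=n}\partial^\alpha g_\alpha$, with bounded functions $g_\alpha$ satisfying $\|g_\alpha\|_{L^1}\lesssim r$. Let $H=D^2w_0$. Taking the curl of the vector field in \eqref{e:system} at $t=(1,0)$ and $t=(0,1)$ shows that the entries of $A_jH-HA_j$ are $\mathcal O_1$ for $j=1,2$. Up to the factor $100m$, these entries are
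\[
(a-b)H_{ab}\qquad\text{and}\qquad\sum_cH_{cb}-\sum_cH_{ac}.
\]
Thus $H_{ab}$ and $H_{aa}-H_{bb}$ are $\mathcal O_1$ whenever $a\ne b$. It follows that every third derivative of $w_0$ involving two distinct indices is $\mathcal O_2$. Since $m\ge2$, so is
\[
\partial_a^3w_0=\partial_a(H_{aa}-H_{bb})+\partial_bH_{ab},\qquad b\ne a .
\]
In other words, all second derivatives of $q$ are $\mathcal O_2$.

\smallskip\noindent\emph{Step 3: The slope $q$ is nearly affine.} We argue as in the singular integral proof of Korn's inequality. Write $\Delta q=\sum_{|\alpha|=2}\partial^\alpha g_\alpha$ as in Step 2, extend the $g_\alpha$ by zero, and set
\[
q_1=\sum_{|\alpha|=2}\partial^\alpha\Delta^{-1}g_\alpha\in L^2(\R^m;\R^m),\qquad q_2=q-q_1 .
\]
The operators $\partial^\alpha\Delta^{-1}$ are of weak type $(1,1)$ by the Calder\'on--Zygmund theorem \cite[Chapter II]{St}. Hence $|\{|q_1|>Mr\}|\lesssim1/M$ for every $M>0$.

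The function $q_2$ is harmonic on $\{|y|<7\}$. So for a fixed smooth radial mollifier $\rho$ supported in the unit ball, $q_2=q*\rho-q_1*\rho$ on $\{|y|<3\}$. There, the first and second derivatives of $q_1*\rho$ and the second derivatives of $q*\rho$ are all $O(r)$. Indeed, each is a sum of convolutions of fixed bounded functions with functions of $L^1$ norm $O(r)$. Since $w_0(y)=\frac12|y|^2+o(1)$, we conclude that
\[
\sup_{|y|\le2}|D^2q_2|\lesssim r,\qquad Dq_2(0)=(w_0*D^2\rho)(0)+O(r)=I+o(1).
\]
Let $\bar q$ be the first order Taylor polynomial of $q_2$ at $0$, and define
\[
G=\{|y|\le2:\ |q(y)-\bar q(y)|\le Mr,\ \epsilon(y)\le M^2r^2\}.
\]
For large $M$, these estimates and \eqref{e:flat} show that $\{|y|\le2\}\setminus G$ has measure $O(1/M)$.

\smallskip\noindent\emph{Step 4: Counting vertices.} Put $R=20Mr$. Let $G'$ be the set of $y\in G$ with $|y|\le1$ such that every ball of radius $R/10$ in $B(y,2R)$ meets $G$. If this last condition fails, then $G$ misses at least a fraction $20^{-m}$ of $B(y,2R)$. When $2R\le1$, Fubini's theorem and Markov's inequality show that the set of such $y$ in the unit ball has measure $O(1/M)$. We may therefore fix $M$, depending only on $d$, so that $|G'|\gtrsim1$ for all small $\tau$.

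We claim that, for $y\in G'$ and $\xi\in\R^m$,
\begin{equation}\label{e:strict}
(w-\pi_y)(0,\xi)\le M^2r^2\quad\Longrightarrow\quad|\xi-y|<2R .
\end{equation}
The sublevel set on the left is convex and contains $y$, so it suffices to exclude $\xi=y+2Re$ with $|e|=1$. Choose $y'\in G$ with $|y'-y-Re|\le R/10$. Then $|\xi-y'-Re|\le R/10$, and
\[
|q(y')-q(y)-Re|\le R/10+2Mr+o(1)R\le R/4 .
\]
Since $q(y')-q(y)$ is a subgradient at $y'$ of the nonnegative function $(w-\pi_y)(0,\cdot)$,
\[
(w-\pi_y)(0,\xi)\ge(q(y')-q(y))\cdot(\xi-y')\ge R^2/2>M^2r^2 .
\]
This proves \eqref{e:strict}.

Finally, let $y\in G'$. The graph of $\pi_y$ supports $\Omega$, so it contains a vertex $(t,x,z)$ of $\Omega$, and $|t|\le11$. The convex function $w-\pi_y$ vanishes at $(t,x)$. It is at most $\epsilon(y)$ at $(s,A(s)y)$, where $s=-t/11$. It is therefore at most $M^2r^2$ at
\[
\tfrac1{12}(t,x)+\tfrac{11}{12}(s,A(s)y)=\big(0,\ y+\tfrac1{12}(x-A(t)y)\big).
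\]
By \eqref{e:strict}, $|x-A(t)y|<24R$, and hence $|y-A(t)^{-1}x|\le30R$. Thus $G'$ is covered by at most $k$ balls of radius $30R$, one for each vertex. Since $|G'|\gtrsim1$, we obtain $k\gtrsim R^{-m}\asymp\tau^{-m/2}$.

The last assertion of the theorem holds because $\frac2{d-3}<\frac{2+1/p}{d-1}$ exactly when $d>4p+3$.
\end{proof}

\section{Discussion}\label{s:disc}

We determined the approximation rate of \eqref{WAA} for smooth, positively curved bodies in every dimension (Theorem \ref{t:smooth}). It is the worst-case rate when $d<2p+2$, and up to logarithms when $d=2p+2$ (Theorem \ref{t:all}). It is not the worst-case rate when $d>4p+3$ (Theorem \ref{t:hard}). The lower bounds hold for every polytope in $S_k$, so they also limit the regularized and sample-based procedures of \cite{COWX}.

Several questions remain open.
\begin{itemize}
\item Determine the worst-case exponent for $d>2p+2$. Our lower bound needs two dimensional faces. With one dimensional faces, Step 2 of the proof of Theorem \ref{t:hard} yields only one commutation relation, which every sum of functions of single coordinates satisfies.
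\item For $p=2$, find the first dimension in which the ball does not have the worst exponent. It lies between $7$ and $12$.
\item Decide whether the logarithms in Theorem \ref{t:all} can be removed.
\item Determine whether $k^{(2+1/p)/(d-1)}\Err_k(K)$ converges for smooth $K$, and express the limit in terms of curvature.
\end{itemize}

\end{document}
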